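\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\def\R{\mathbb{R}}\def\Z{\mathbb{Z}}\def\E{\mathbb{E}}\def\D{\mathbb{D}}
\def\ii{\mathrm{i}}\def\fe{f_\varepsilon}\def\fs{f_\varepsilon^\star}
\def\A{\mathsf{A}}\def\cc{\mathsf{c}}\def\Lap{\mathcal{L}}\def\Risk{\mathcal{R}_n}
\DeclareMathOperator{\sinc}{sinc}\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\agm}{agm}\DeclareMathOperator{\TV}{TV}

\title{Sharp adaptive estimation for circular regression\\ with errors in variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
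\maketitle

\begin{abstract}
A circular regression function is estimated at a point from covariates observed with noise of known law. For covariates in $[0,1]$ and supersmooth noise of any order, we find the exact asymptotic risk of adaptive estimation over H\"older classes at every point, endpoints included. One estimator attains it for all smoothness indices. Its rate is faster than that of Nguyen and Pham Ngoc whenever the order of the noise exceeds one or the point is an endpoint. Under Gaussian noise, $(\log n)^{-\beta}$ becomes $(\log\log n/\log n)^{2\beta}$ inside the interval, and the square of this at the endpoints. These two rates are attainable under every noise law. For circular covariates and every noise law, we determine the minimax risk over Sobolev classes up to a logarithmic factor in the sample size, which corrects the exponents stated earlier.
\end{abstract}

\section{Introduction}

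Let $(Z_1,\Theta_1),\dots,(Z_n,\Theta_n)$ be independent copies of a pair $(Z,\Theta)$ such that
\[
\Theta=m(X)+\zeta \pmod{2\pi},\qquad Z=X+\varepsilon .
\]
The response $\Theta$ is an angle. The hidden covariate $X$ takes values in $\Omega$, which is either $[0,1]$ or the circle $\mathbb S^1$; in the second case $Z$ is also reduced modulo $2\pi$. The noise $\varepsilon$ is independent of $(X,\Theta)$ and has a known density $\fe$. The task is to estimate $m$ at a given $x\in\Omega$ without knowing its smoothness.

For real responses, the standard rates go back to Fan and Truong \cite{FT}. For circular responses, deconvolution estimators were proposed by Di Marzio, Fensore and Taylor \cite{DFT} and by Woolsey and Huang \cite{WH}. Our starting point is the work of Nguyen and Pham Ngoc \cite{NP}, who gave adaptive upper bounds for both kinds of covariate. When $\Omega=[0,1]$, the smoothness is $\beta$ and the characteristic function of the noise decays like $e^{-\gamma|t|^\rho}$, their Theorem 4.8 gives the rate $(\log n)^{-2\beta/\rho}$. This is the familiar optimal rate for a covariate that ranges over the whole line.

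We show that on $[0,1]$ this rate is optimal only if $\rho\le1$ and $0<x<1$. Our main result, Theorem \ref{thm:main}, gives the optimal rate and the exact adaptive constant for all $\rho>0$, $\beta>0$ and $x\in[0,1]$. The upper bound needs no assumption beyond those of \cite{NP}. The constant is also the minimax one, except possibly when $\beta$ is an even integer, or any integer if $x$ is an endpoint. For instance, with Gaussian noise of any variance, $\beta=1$ and $0<x<1$, the minimax risk is asymptotic to
\begin{equation}\label{eq:gauss}
\frac{\pi^2(\Lambda_1^2+\Lambda_2^2)}{8\kappa^2}\,x(1-x)\Big(\frac{\log\log n}{\log n}\Big)^2 ,
\end{equation}
where $\Lambda_1,\Lambda_2,\kappa$ are the parameters of the class. The bound in \cite{NP} is of order $1/\log n$.

For circular covariates, Theorem \ref{thm:circ} removes all decay conditions on the noise and supplies lower bounds. These show that $\beta$ must be replaced by $\beta-\frac12$ in the rates of \cite[Theorem 3.4]{NP}. We do not improve the remaining case of \cite{NP}, a linear covariate with ordinary smooth noise.

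Several ideas come from earlier work. Meister \cite{Meister} showed that compact support gives faster rates in density deconvolution, and the scale $\log\log n/\log n$ also arises in moment methods for Gaussian mixtures \cite{WY}. Our three regimes $\rho<1$, $\rho=1$, $\rho>1$, with elliptic integrals in the middle one, are those of Widom's eigenvalue asymptotics for convolution operators on an interval \cite{Widom}. The use of optimal recovery for sharp constants follows \cite{Donoho,KT}. Exact constants under supersmooth noise were obtained in \cite{Efromovich,BT} for density classes defined by Fourier weights on the circle or the line, where the answer does not depend on $x$. To our knowledge, the exact pointwise risk on an interval, its form at the endpoints and the sharp adaptation over H\"older classes are new.

Section \ref{sec:frame} fixes the target and the risk. The results for circular and linear covariates are in Sections \ref{sec:circ} and \ref{sec:lin}, examples are in Section \ref{sec:ex}, and Section \ref{sec:proofs} contains the proofs.

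\medskip
\textit{Notations.} Fourier transforms and Fourier coefficients are written $g^\star(t)=\int e^{\ii tu}g(u)du$, and $\Lap g(s)=\int_0^\infty e^{-sv}g(v)dv$. For $\beta>0$, let $\ell$ be the largest integer strictly smaller than $\beta$, and put
\[
[g]_\beta=\sup_{u\ne u'}\frac{|g^{(\ell)}(u)-g^{(\ell)}(u')|}{|u-u'|^{\beta-\ell}},\qquad
\|g\|_{(J)}=\int(1+|v|)^J|g(v)|dv .
\]
The positive constants $c,C$ do not depend on $n$. We write $O(N^{-\infty})$ for a quantity that is $O(N^{-J})$ for every $J$.

\section{Regression with a circular response}\label{sec:frame}

Assume that $X$ has a density $f_X$. As in \cite{NP}, set
\[
p_1(u)=f_X(u)\E(\sin\Theta\mid X=u),\qquad p_2(u)=f_X(u)\E(\cos\Theta\mid X=u),
\]
and let $p=p_2+\ii p_1$. The regression function is the conditional mean direction $m=\arg p$, and the loss is $d_c(\theta,\theta')=1-\cos(\theta-\theta')$. We put $\arg0=0$.

In each setting, $\mathcal P$ will be a class of laws of $(X,\Theta)$ such that $p_j$ has smoothness $\beta_j$ and radius $\Lambda_j$, and $|p(x)|\ge\kappa>0$. Assumptions 2.2 and 2.3 of \cite{NP} imply the last condition, with $\kappa=\delta\delta_X$ in their notation. We study
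\[
\Risk(\tilde m)=\sup_{P\in\mathcal P}\E_P\,d_c(\tilde m,m(x)),\qquad \Risk^*=\inf_{\tilde m}\Risk(\tilde m).
\]
Only the rougher components of $p$ will matter, so we define
\[
\beta=\min(\beta_1,\beta_2),\qquad \Lambda_j'=\Lambda_j\mathbf 1\{\beta_j=\beta\},\qquad \Lambda=(\Lambda_1'^2+\Lambda_2'^2)^{1/2}.
\]

\section{Circular predictor}\label{sec:circ}

\subsection{Model and assumptions}
Let $\Omega=\mathbb S^1$ and $\beta_1,\beta_2>1/2$. The class $\mathcal P$ consists of the laws such that
\[
\sum_{l\in\Z}(1+l^2)^{\beta_j}|p_j^\star(l)|^2\le\Lambda_j^2\quad(j=1,2),\qquad |p(x)|\ge\kappa,\qquad f_Z\le D,
\]
where $D\ge1/(2\pi)$ is known. The last condition holds if $f_X$ or $\fe$ is bounded by $D$. Under the noise assumptions of \cite{NP} it is automatic, with $D=\sum_l|\fs(l)|/(2\pi)$. Nothing else is assumed about the noise.

\subsection{Adaptive estimation}
We use the Goldenshluger--Lepski method \cite{GL}, as \cite{NP} does, but order the frequencies according to the noise. Let $n\ge3$ and $t_n=n/\log n$. Let $\mathcal I$ be the nested family of sets
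\[
I_b=\{l\in\Z:(1+l^2)^b\le t_n|\fs(l)|^2\},\qquad b\ge1/2 .
\]
For $I\in\mathcal I$ define
\[
\hat p_I=\frac1{2\pi n}\sum_{r=1}^ne^{\ii\Theta_r}\sum_{l\in I}\frac{e^{\ii l(Z_r-x)}}{\fs(l)},\qquad
\sigma_I=2(1+\sqrt D)\Big(\frac1{t_n}\sum_{l\in I}|\fs(l)|^{-2}\Big)^{1/2},
\]
and $A(I)=\max_{I'\in\mathcal I,\,I'\supset I}(|\hat p_{I'}-\hat p_I|-2\sigma_{I'})_+$. Let $\hat I$ minimize $A(I)+2\sigma_I$, and set $\hat m=\arg\hat p_{\hat I}$.

\subsection{Rates of convergence for $m$}
Put $\Psi_\beta(t)=\sum_{l\in\Z}\{(1+l^2)^\beta+t|\fs(l)|^2\}^{-1}$.

\begin{thm}\label{thm:circ}
For every noise density, $\Risk(\hat m)\le C\kappa^{-2}\Psi_\beta(n/\log n)$, where $C$ depends only on $\Lambda_1,\Lambda_2,D$. If $2\pi\kappa<\min(1,\Lambda_1,\Lambda_2)$, the following lower bounds hold.
\begin{enumerate}
\item For every noise density, $\Risk^*\ge c\,\Psi_\beta(n)$.
\item Let $|\fs(l)|\asymp(1+|l|)^{-\nu}$ with $\nu>0$, and let $s>\frac{2\beta-1}{2\beta+2\nu}$. If $\tilde m$ has risk $O(n^{-s})$ under each law in $\mathcal P$ with constant $p$, then $\Risk(\tilde m)\ge c\,\Psi_\beta(n/\log n)$ for large $n$.
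\end{enumerate}
\end{thm}

The proof is in Section \ref{pf:circ}.

\begin{remark}
Split the sum defining $\Psi_\beta$ where its two terms balance. The adaptive rate is then seen to be $(\log n/n)^{(2\beta-1)/(2\beta+2\nu)}$ for ordinary smooth noise of any order $\nu>0$, and $(\log n)^{-(2\beta-1)/\rho}$ for supersmooth noise of order $\rho$. These exponents agree with those for pointwise density deconvolution \cite{BC}.

Theorem 3.4 of \cite{NP} has $\beta$ in place of $\beta-\frac12$. The discrepancy arises in the proof of their Proposition 3.2, where $(\sum_{|l|\ge L}(1+l^2)^{-\beta})^{1/2}$ is bounded by $CL^{-\beta}$, although its order is $L^{1/2-\beta}$. Our lower bound uses a uniform design and, when $\beta_1=\beta_2$, laws with $p_1(x)$ and $p_2(x)$ bounded away from zero. So no estimator attains the rates stated there uniformly over the class.
\end{remark}

\section{Linear predictor}\label{sec:lin}

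\subsection{Model and assumptions}
Let $\Omega=[0,1]$ and $\beta_1,\beta_2>0$. Now $\mathcal P$ consists of all laws with $[p_j]_{\beta_j}\le\Lambda_j$ on $[0,1]$ for $j=1,2$, and $|p(x)|\ge\kappa$. Reflecting the interval exchanges the endpoints, so we assume $0\le x<1$.

The upper bound uses only the following condition, in which $\rho\in(0,\infty]$ and $\gamma>0$.

\begin{assumption}\label{A1}
If $\rho<\infty$, then $\fs$ has no real zero and $\liminf_{|t|\to\infty}|t|^{-\rho}\log|\fs(t)|\ge-\gamma$. If $\rho=\infty$, nothing is assumed.
\end{assumption}

Every supersmooth noise in the sense of \cite{NP} satisfies it. For the exact lower bound we need a condition on Fisher informations of higher order. Let $\bar f=\mathbf 1_\Omega*\fe$, $H=\mathbb L^2(dz/\bar f(z))$ and $F(u)=\fe(\cdot-u)$.

\begin{assumption}\label{A2}
The density $\fe$ is smooth and $\bar f>0$. For all $r\ge0$ and all $u$ in any given compact subset of $\R$,
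\[
\|F^{(r)}(u)\|_H\le
\begin{cases}
C_{\gamma'}\big(r!/(\gamma'\rho)^r\big)^{1/\rho}\ \text{ for every }\gamma'\in(0,\gamma),&\rho\le1,\\
C^{r+1}(r!)^{1/\rho},&1<\rho\le\infty .
\end{cases}
\]
\end{assumption}

Both assumptions hold for all symmetric stable laws, in particular for the Cauchy and Gaussian laws (Proposition \ref{prop:ex}).

\subsection{Resolution and limiting constant}
The data determine $p$ near $x$ down to a length $1/N$, which is defined as follows.

\begin{definition}\label{def:N}
For $\rho\le1$ let $T=(\log n/(2\gamma))^{1/\rho}$. Let $a=\pi/(4\gamma)$, and let $M=\agm(\cosh a,\sinh a)$ be the arithmetic--geometric mean. The resolution $N=N_n(x)$ is
\[
\renewcommand{\arraystretch}{2.3}
\begin{array}{c|c|c}
&0<x<1&x=0\\\hline
\rho<1&T&\dfrac{4\rho}{\pi(1+\rho)}\,T\log n\\
\rho=1&\dfrac{MT}{\sqrt{\sinh(2ax)\sinh(2a(1-x))}}&\dfrac{2M^2T^2}{a\sinh(2a)}\\
1<\rho\le\infty&\dfrac{\log n}{2(1-1/\rho)\sqrt{x(1-x)}\,\log\log n}&\Big(\dfrac{\log n}{(1-1/\rho)\log\log n}\Big)^2
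\end{array}
\]
\end{definition}

The constant comes from an extremal problem in the local variable $v=N(u-x)$. If $x>0$, let $\D=\R$ and $g^\sharp=g$. If $x=0$, let $\D=[0,\infty)$, and lift a function $g$ on $\D$ to the plane by $g^\sharp(y)=g(|y|^2)$, $y\in\R^2$. We divide planar Lebesgue measure by $\pi$, so that $\int_\D g=\int g^\sharp$ in both cases.

The \emph{spectrum} of $g$ is the support of the Fourier transform of $g^\sharp$. We say that $g$ \emph{has a gap} if its spectrum does not meet the open unit ball. Let $\mathcal S$ be the space of real functions $K$ such that $K^\sharp$ is a Schwartz function and the spectrum lies in the open unit ball. Let $\mathcal K\subset\mathcal S$ be the affine space of \emph{flat-top kernels} \cite{PR}, for which the Fourier transform of $K^\sharp$ equals $1$ near the origin. They satisfy $\int_\D v^iK(v)dv=\mathbf 1\{i=0\}$ for all $i\ge0$.

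Let $\mathcal B_\beta$ be the set of functions $g$ on $\D$ with $[g]_\beta\le1$ and $g(0)=\dots=g^{(\ell)}(0)=0$. These obey $|g(v)|\le|v|^\beta$. Define
\[
B_\beta(K)=\sup_{g\in\mathcal B_\beta}\int_\D gK,\qquad \A_\beta=\inf_{K\in\mathcal K}B_\beta(K).
\]
Thus $\A_\beta$ depends only on $\beta$ and on whether $x$ is an endpoint.

Call $\beta$ \emph{exceptional} if it is an even integer and $x>0$, or an integer and $x=0$. Put $e_\beta(v)=v^\beta/\beta!$ if $\beta$ is exceptional, and $e_\beta=0$ otherwise.

\begin{proposition}\label{prop:dual}
We have $0<\A_\beta<\infty$ and
\[
\A_\beta=\max\{G(0):G\text{ has a gap and }[G-\cc e_\beta]_\beta\le1\text{ for some }\cc\in[-1,1]\}.
\]
\end{proposition}

The proof is in Section \ref{pf:dual}.

\subsection{Preliminary estimators}
For a bounded function $\xi$, let $w(u)=\E\,\xi(u+\varepsilon)$. Then $\E[e^{\ii\Theta}\xi(Z)]=\int_0^1pw$. The values of $w$ outside $[0,1]$ play no role and may be very large, which is the source of the gain over \cite{NP}. Write $\bar w(v)=N^{-1}(w\mathbf 1_{[0,1]})(x+v/N)$.

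\begin{proposition}\label{prop:weights}
Let Assumption \ref{A1} hold and let $J\ge1$ be an integer. Let $K\in\mathcal K$; if $x>0$, any $K\in\mathcal S$ is allowed. For $n\ge n_0(K,J)$ there is a real function $\xi=\xi_{K,J}$, depending also on $n$, $x$ and the noise, such that
\[
\|\xi\|_\infty\le\sqrt n\,N^{-2J},\qquad\|\bar w-K\|_{(J)}\le\frac1J,\qquad\max_{0\le i\le J}\Big|\int_\D v^i(\bar w-K)\Big|\le N^{-J}.
\]
\end{proposition}

The functions $\xi$ are constructed explicitly in Section \ref{pf:weights}.

\subsection{Adaptive estimation}
The resolution does not depend on the smoothness, but the best kernel does. We therefore select the kernel from the data.

Fix a sequence $K_1,K_2,\dots$ that is dense in $\mathcal K$ for the Schwartz topology. Let $J=J_n$ be the largest integer $J\le\log N$ such that $n\ge n_0(K_i,J)$ and $\|K_i\|_{(J)}\le(\log N)^{1/4}$ for all $i\le J$. It exists for large $n$ and tends to infinity. For $i\le J$, define real statistics $\hat p_{1,i}$ and $\hat p_{2,i}$ by
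\[
\hat p_{2,i}+\ii\hat p_{1,i}=\frac1n\sum_{r=1}^ne^{\ii\Theta_r}\xi_{K_i,J}(Z_r).
\]
For $j=1,2$, the spread of these estimates defines an index $\hat\beta_j\in(-\infty,\infty]$ through
\begin{equation}\label{eq:betahat}
\max_{i,i'\le J}|\hat p_{j,i}-\hat p_{j,i'}|=N^{-\hat\beta_j}e^{-\sqrt{\log N}} .
\end{equation}
Let $\hat\imath_j$ be the first $i\le J$ that minimizes $B_{\hat\beta_j}(K_i)$, with $\hat\imath_j=1$ if $\hat\beta_j\notin(0,\infty)$. Set
\[
\hat p_j=\hat p_{j,\hat\imath_j},\qquad\hat m=\arg(\hat p_2+\ii\hat p_1).
\]
This estimator uses none of $\beta_1,\beta_2,\Lambda_1,\Lambda_2,\kappa$, nor any bound on them.

\begin{thm}\label{thm:oracle}
Under Assumption \ref{A1}, with probability $1-O(N^{-\infty})$,
\[
|\hat p_j-p_j(x)|\le(\A_{\beta_j}+o(1))\Lambda_jN^{-\beta_j},\qquad j=1,2 .
\]
Both remainders are deterministic and uniform over $\mathcal P$.
\end{thm}

The proof is in Section \ref{pf:oracle}.

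\subsection{Rates of convergence and exact constants for $m$}

\begin{thm}\label{thm:main}
Let Assumption \ref{A1} hold, let $\beta_1,\beta_2,\Lambda_1,\Lambda_2,\kappa>0$, and put
\[
r_n=\frac{\A_\beta^2\Lambda^2}{2\kappa^2}\,N_n(x)^{-2\beta}.
\]
\begin{enumerate}
\item The adaptive estimator satisfies $\Risk(\hat m)\le(1+o(1))\,r_n$.
\item Let Assumption \ref{A2} hold and $\kappa<1$. If $\beta$ is not exceptional, then
\[
\Risk^*\sim\Risk(\hat m)\sim r_n .
\]
If $\beta$ is exceptional, then $\Risk^*\ge(\frac14+o(1))r_n$. Moreover $\Risk(\tilde m)\ge(1+o(1))r_n$ for every estimator $\tilde m$ whose risk is $o(N^{-2\beta})$ under each fixed law in $\mathcal P$ with $p\in C^\infty$.
\item Let $\kappa<1$ and $\rho<\infty$. In place of Assumption \ref{A2}, suppose that $|t|^{-\rho}\log|\fs(t)|\to-\gamma$ as $|t|\to\infty$ and that $\E|\varepsilon|^\alpha<\infty$ for some $\alpha>0$. Then $\Risk^*\asymp\Risk(\hat m)\asymp N^{-2\beta}$.
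\end{enumerate}
\end{thm}

The proof is in Section \ref{pf:main}. Every estimator that attains the optimal rate on all the classes meets the condition on $\tilde m$ in part 2. Hence $r_n$ is the exact adaptive risk for every $\beta$. That condition cannot be dropped: see Remark \ref{rem:two}.

\section{Examples}\label{sec:ex}

\begin{proposition}\label{prop:ex}
Assumptions \ref{A1} and \ref{A2} hold when $\fs(t)=e^{-\gamma|t|^\rho}$ with $0<\rho\le2$. They hold with $\rho=\infty$ when $\fe(z)$ is proportional to $(\sin z/z)^4$.
\end{proposition}

The proof is in Section \ref{pf:ex}. By the last example, the bound for $\rho=\infty$ is the best one that is valid for all noise laws, constant included. The orders of the risk bounds compare as follows.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c|c}
\text{noise}&\text{bound in \cite{NP}}&r_n\text{ for }0<x<1&r_n\text{ for }x\in\{0,1\}\\\hline
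\rho\le1&(\log n)^{-2\beta/\rho}&(\log n)^{-2\beta/\rho}&(\log n)^{-2\beta-2\beta/\rho}\\
1<\rho<\infty&(\log n)^{-2\beta/\rho}&(\log\log n/\log n)^{2\beta}&(\log\log n/\log n)^{4\beta}\\
\text{arbitrary}&\text{none}&(\log\log n/\log n)^{2\beta}&(\log\log n/\log n)^{4\beta}
\end{array}
\]
These are asymptotic statements, and we make no claim about moderate sample sizes.

For interior $x$ and integer $\beta$, the constant can be computed from H\"ormander's form of the Bohr--Favard inequality \cite{Hormander}. It states that if $G$ has a gap and $-M_1\le G^{(\beta)}\le M_2$, then $G\le\max G_*$. Here $G_*$ is the $2\pi$-periodic function of mean zero whose $\beta$th derivative equals $M_2$ on an arc and $-M_1$ on the complementary arc. Proposition \ref{prop:dual} then gives
\[
\A_1=\frac\pi2,\qquad\A_2=\frac{\pi^2}3\max_{0\le q\le1}q(1-q)(2-q)=\frac{2\pi^2}{9\sqrt3},\qquad\A_3=\frac{\pi^3}{24}.
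\]
The value of $\A_1$ yields \eqref{eq:gauss} for $\beta_1=\beta_2=1$ and $\kappa<1$.

\section{Proofs}\label{sec:proofs}

\subsection{Two general lemmas}

\begin{lem}\label{lem:angle}
Let $z\ne0$ and $\hat z$ be complex, and let $t=|\hat z-z|/|z|$. Then $d_c(\arg\hat z,\arg z)\le2t^2$. If $t<1$, it is at most $(t^2+t^4)/2$.
\end{lem}
\begin{proof}
If $t<1$, the angle between $z$ and $\hat z$ is at most $\arcsin t$, and $1-\sqrt{1-t^2}\le(t^2+t^4)/2$. Otherwise use $d_c\le2$.
\end{proof}

For the lower bounds, let $c_0=1/|\Omega|-\kappa>0$, and define $\vartheta$ by $\ii e^{\ii\vartheta}=(\Lambda_2'+\ii\Lambda_1')/\Lambda$. For a real function $q$ on $\Omega$ with $\|q\|_\infty\le c_0/4$, let
\[
P_q(du,d\theta)=du\Big[\kappa\,\delta_\vartheta(d\theta)+\{c_0+2q(u)\sin(\theta-\vartheta)\}\frac{d\theta}{2\pi}\Big].
\]
Under $P_q$ the design is uniform, $p=e^{\ii\vartheta}(\kappa+\ii q)$ and $m=\vartheta+\arctan(q/\kappa)$. Thus $|p|\ge\kappa$, and $p_j$ is a constant plus $(\Lambda_j'/\Lambda)q$. Let $Q_q$ be the corresponding law of $(Z,\Theta)$. On the circle $\bar f=1$, so that $H=\mathbb L^2(\mathbb S^1)$.

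\begin{lem}\label{lem:two}
We have
\[
\chi^2(Q_q,Q_{q'})\le4c_0^{-1}\|(q-q')*\fe\|_H^2,\qquad\TV(Q_q,Q_{q'})\le\|(q-q')*\fe\|_1 .
\]
Under one of $P_q$ and $P_{-q}$, any estimator has risk at least
\[
\{1-\TV(Q_q^{\otimes n},Q_{-q}^{\otimes n})\}\{1-\cos\arctan(q(x)/\kappa)\}.
\]
\end{lem}
\begin{proof}
The singular part of $Q_q$ does not depend on $q$. The rest has density
\[
(2\pi)^{-1}\{c_0\bar f(z)+2(q*\fe)(z)\sin(\theta-\vartheta)\}\ge c_0\bar f(z)/(4\pi).
\]
This gives the first two bounds. For the third, integrate the inequality $d_c(\theta,\vartheta+t)+d_c(\theta,\vartheta-t)\ge2(1-\cos t)$, valid for $|t|\le\pi/2$, against the minimum of the two product laws.
\end{proof}

\subsection{Circular predictor case: proof of Theorem \ref{thm:circ}}\label{pf:circ}

\emph{Upper bound.} There are at most $n+1$ sets in $\mathcal I$, each with at most $3t_n$ elements. Let $v_I=\sum_{l\in I}|\fs(l)|^{-2}$. The statistic $\hat p_I$ is a mean of $n$ independent variables. These have second moment at most $Dv_I/(2\pi)$ by Parseval's identity, and modulus at most $\sqrt{3t_nv_I}/(2\pi)$. Apply Bernstein's inequality, with exponent $3\log n$, to the real and imaginary parts. With probability at least $1-8n^{-2}$, it gives $|\hat p_I-\E\hat p_I|\le\sigma_I$ for all $I$.

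We have $\E\hat p_I=(2\pi)^{-1}\sum_{l\in I}p^\star(l)e^{-\ii lx}$. So on this event $A(I)\le b_I:=(2\pi)^{-1}\sum_{l\notin I}|p^\star(l)|$. If $\hat I\supset I$, then $|\hat p_{\hat I}-\hat p_I|\le A(I)+2\sigma_{\hat I}\le2A(I)+2\sigma_I$. Otherwise $|\hat p_{\hat I}-\hat p_I|\le A(\hat I)+2\sigma_I\le A(I)+4\sigma_I$. Therefore
\[
|\hat p_{\hat I}-p(x)|\le\min_{I\in\mathcal I}(3b_I+5\sigma_I).
\]
For $I=I_\beta$, the Cauchy--Schwarz inequality gives $b_I^2\le C\sum_{l\notin I}(1+l^2)^{-\beta}$, and hence $b_I^2+\sigma_I^2\le C\Psi_\beta(t_n)$. Now apply Lemma \ref{lem:angle}. The complementary event contributes at most $16n^{-2}$. This is absorbed, because
\[
\kappa^2\le|p(x)|^2\le C\Psi_\beta(0)\le C(1+t_n)\Psi_\beta(t_n).
\]

\emph{Lower bounds.} For $t\ge1$ and a small $\eta>0$, take
\[
q(u)=\eta\,\Psi_\beta(t)^{-1/2}\sum_{l\in\Z}\frac{e^{-\ii l(u-x)}}{(1+l^2)^\beta+t|\fs(l)|^2}.
\]
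Then $\|q\|_\infty=q(x)=\eta\Psi_\beta(t)^{1/2}$ and $\sum_l\{(1+l^2)^\beta+t|\fs(l)|^2\}|q^\star(l)|^2=4\pi^2\eta^2$. For small $\eta$, the laws $P_0$ and $P_{\pm q}$ belong to $\mathcal P$, and the $\chi^2$ divergences between the observed laws are at most $C\eta^2/t$. With $t=n$, Lemma \ref{lem:two} proves part 1.

For part 2, take $t=t_n$, so that $1+\chi^2(Q_q^{\otimes n},Q_0^{\otimes n})\le n^{C\eta^2}$. Let $\mathcal E$ be the event that the angular distance from $\tilde m$ to $\vartheta$ exceeds $\frac12\arctan(q(x)/\kappa)$. By Markov's inequality, $Q_0^{\otimes n}(\mathcal E)=O(n^{-s'})$ with $s'=s-\frac{2\beta-1}{2\beta+2\nu}$. If $C\eta^2<s'$, the Cauchy--Schwarz inequality gives $Q_q^{\otimes n}(\mathcal E)\to0$. Under $P_q$, the loss outside $\mathcal E$ is at least $c\,\Psi_\beta(t_n)$. This is the argument of \cite{Lepski,BL}. \qed

\subsection{Linear predictor case}

\subsubsection{The extremal problem and proof of Proposition \ref{prop:dual}}\label{pf:dual}

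If $x>0$, the word ``radial'' means ``even''. We first show that a function $G$ with a gap and $[G]_\beta<\infty$ satisfies
\begin{equation}\label{eq:growth}
|G^{(j)}(v)|\le C(1+|v|)^{(\beta-j)/2},\qquad0\le j\le\ell .
\end{equation}
Fix $K\in\mathcal K$, so that $\int K^\sharp(z)G^\sharp(y-z)dz=0$. Replace $G$ by its Taylor polynomial of degree $\ell$ at the point $v$ corresponding to $y$. The integral becomes $G(v)$, since $K^\sharp$ reproduces polynomials. The error in $G^\sharp(y-z)$ is at most $[G]_\beta|z|^\beta$ if $x>0$, and $[G]_\beta(2|y||z|+|z|^2)^\beta$ if $x=0$. This proves the case $j=0$. The other cases follow from the bound $|G^{(j)}|\le C(L^{-j}\sup|G|+L^{\beta-j}[G]_\beta)$ on an interval of length $L=(1+|v|)^{1/2}$.

\begin{proof}[Proof of Proposition \ref{prop:dual}]
Clearly $\A_\beta\le\|K\|_{(\beta)}<\infty$. Suppose that $G$ has a gap and $[G-\cc e_\beta]_\beta\le1$. Let $g$ be $\cc e_\beta-G$ minus its Taylor polynomial of degree $\ell$ at $0$. Then $g\in\mathcal B_\beta$ and $\int gK=G(0)$ for all $K\in\mathcal K$. Hence $\A_\beta\ge G(0)$. Taking a Schwartz function $G$ with $G(0)>0$ shows that $\A_\beta>0$.

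Conversely, $\mathcal B_\beta$ is convex and compact for locally uniform convergence, and $g\mapsto\int gK$ is continuous on it. The minimax theorem provides $g\in\mathcal B_\beta$ with $\int gK\ge\A_\beta$ for all $K\in\mathcal K$. If $x>0$, we may symmetrize $g$, so $g^\sharp$ is radial in both cases.

An affine function that is bounded below on an affine space is constant. So the Fourier transform of $g^\sharp$ annihilates all radial test functions supported in the punctured unit ball. Being radial, it vanishes there. For radial $K\in\mathcal K$, it follows that $K^\sharp*g^\sharp$ is a radial polynomial $P^\sharp$, and that $G=P-g$ has a gap. Also $G(0)=P(0)=\int gK\ge\A_\beta$.

The growth of $g$ shows that $P$ is a polynomial in $v$ of degree at most $\beta$, and it is even if $x>0$. Unless $\beta$ is exceptional, we get $\deg P\le\ell$ and $[G]_\beta\le1$. If $\beta$ is exceptional, put $\cc=P^{(\beta)}$. Then $|G^{(\beta)}-\cc|\le1$ almost everywhere, and \eqref{eq:growth} with $j=\beta-1$ forces $|\cc|\le1$.
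\end{proof}

\begin{lem}\label{lem:smooth}
For each $\eta>0$ there are $\cc\in[-1,1]$ and a real Schwartz function $G$ on $\D$, with spectrum disjoint from the closed unit ball, such that $G(0)\ge\A_\beta-\eta$ and $[G-\cc e_\beta]_\beta\le1+\eta$.
\end{lem}
\begin{proof}
Start from a maximizer $G_0$ in Proposition \ref{prop:dual}. Let $G_1^\sharp$ be the convolution of $G_0^\sharp$ with the centered Gaussian law of variance $t/2$ in each coordinate. Then $G_1$ has a gap, its derivatives have polynomial growth, and $G_1(0)\to G_0(0)$ as $t\to0$.

We claim that $G_1^{(\ell)}(v)=\E G_0^{(\ell)}(Y_v)$ for a nondecreasing process $Y$ with $\E(Y_{v'}-Y_v)=v'-v$. This is clear if $x>0$. If $x=0$, let $\Pi$ be a unit Poisson process, and let $S_j$ be the partial sums of independent standard exponential variables, independent of $\Pi$. The Poisson representation of the noncentral chi-square law gives $G_1(v)=\E G_0(tS_{1+\Pi(v/t)})$. Integration by parts gives $\E\phi(S_{j+1})-\E\phi(S_j)=\E\phi'(S_{j+1})$. Differentiating $\ell$ times therefore proves the claim, with $Y_v=tS_{\ell+1+\Pi(v/t)}$. By Jensen's inequality, $[G_1-\cc e_\beta]_\beta\le1$. Fix a small $t$.

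Next take $\chi\in\mathcal S$ with $0\le\chi\le1=\chi(0)$, and put $G_2(v)=\chi(\epsilon v)G_1(v)$. This is a Schwartz function whose spectrum avoids a ball of radius $1-o(1)$ as $\epsilon\to0$. The seminorm and $e_\beta$ are invariant under $G\mapsto\epsilon^\beta G(\cdot/\epsilon)$. So it suffices to study $\chi\tilde G$, where $\tilde G=\epsilon^\beta G_1(\cdot/\epsilon)$.

By \eqref{eq:growth}, $|\tilde G^{(j)}(v)|\le o(1)(1+|v|)^\beta$ for $j\le\ell$. Thus $(\chi\tilde G)^{(\ell)}-\chi\tilde G^{(\ell)}$ and its derivative tend to zero uniformly. For $|v|\le|v'|$, the increment of $\chi\tilde G^{(\ell)}$ from $v$ to $v'$ is
\[
\chi(v')\{\tilde G^{(\ell)}(v')-\tilde G^{(\ell)}(v)\}+o(1)|v'-v|^{\beta-\ell}.
\]
The intervals $[-1,1]$ and $[\cc-1,\cc+1]$ contain $0$, so they are stable under multiplication by $\chi(v')$. Hence $[G_2-\cc e_\beta]_\beta\le1+o(1)$. Finally take $G(v)=\lambda^{-\beta}G_2(\lambda v)$, with $\lambda>1$ close to $1$ and then $\epsilon$ small.
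\end{proof}

\begin{lem}\label{lem:cont}
If $(\ell+\beta)/2\le b\le\beta$, then $|B_b(K)-B_\beta(K)|\le C_\beta(\beta-b)\|K\|_{(\ell+2)}$.
\end{lem}
\begin{proof}
By Taylor's formula, $\int gK=\int g^{(\ell)}d\mu$ for $g\in\mathcal B_b$. Here $\mu$ is a signed measure that does not depend on $b$, and $\int(1+v^2)d|\mu|\le C\|K\|_{(\ell+2)}$. As $g^{(\ell)}(0)=0$, we may add an atom at $0$ to give $\mu$ total mass zero. Kantorovich--Rubinstein duality yields
\[
B_b(K)=\inf_\pi\int|v-v'|^{b-\ell}d\pi(v,v'),
\]
where $\pi$ ranges over the couplings of $\mu_+$ and $\mu_-$. It remains to note that $|t^{b-\ell}-t^{\beta-\ell}|\le C_\beta(\beta-b)(1+t^2)$ for $t\ge0$.
\end{proof}

\subsubsection{Changes of variable}\label{pf:change}

\emph{Case I: $x>0$ or $\rho\ge1$.} We define an increasing bijection $\varphi:[0,1]\to[0,\pi]$, with inverse $U$, and a number $k=k_n$.

If $\rho<1$, let $\varphi(u)=\pi u$ and $k=T/\pi$. If $\rho>1$, let $\varphi(u)=\arccos(1-2u)$ and $k=\log n/\{2(1-1/\rho)\log\log n\}$.

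If $\rho=1$, let $\sn$ be the Jacobi function of modulus $\tanh a$, with quarter periods $\mathbf K$ and $\mathbf K'$. The function $s(u)=\tanh(a(2u-1))/\tanh a$ maps the strip $\Sigma=\{|\Im u|<\gamma\}$ conformally onto the plane slit along $\pm[\coth a,\infty)$. The function $\sn$ maps $\{|\Im z|<\mathbf K'\}$ onto the same slit plane. Define
\[
U(y)=s^{-1}\big(\sn(2\mathbf Ky/\pi-\mathbf K)\big),\qquad\tau=\frac{\pi\mathbf K'}{2\mathbf K},\qquad k=\frac{\log n}{2\tau}.
\]
Then $U$ maps $\{|\Im y|<\tau\}$ holomorphically onto $\Sigma$, and $[0,\pi]$ onto $[0,1]$. Moreover $U(y)=U(y')$ if and only if $y'\equiv\pm y$ modulo $2\pi$. So $\cos(ly)$ is a function of $U(y)$. Since the singularities at $0$ and $1$ are removable,
\begin{equation}\label{eq:strip}
\cos(l\varphi)\text{ extends holomorphically to }\Sigma,\text{ with modulus at most }e^{l\tau}\quad(l=0,1,\dots).
\end{equation}
The differential equation of $\sn$ and Gauss's formula $\mathbf K'=\pi\cosh(a)/(2M)$ give
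\[
k\varphi'(u)=\frac{\log n}{2\mathbf K'}\,\frac{2a\cosh a}{\sqrt{\sinh(2au)\sinh(2a(1-u))}}=\frac{MT}{\sqrt{\sinh(2au)\sinh(2a(1-u))}}.
\]

For all three choices, Definition \ref{def:N} says that $N=k\varphi'(x)$ if $x>0$, and $N=k^2(\varphi^2)'(0)$ if $x=0$. Define $V$ by $NV=k(\varphi-\varphi(x))$ if $x>0$, and by $NV=k^2\varphi^2$ if $x=0$. It does not depend on $n$, it is smooth on $(0,1)\cup\{x\}$, and
\begin{equation}\label{eq:V}
V(x)=0,\qquad V'(x)=1,\qquad|V(u)|\ge c|u-x|\quad(0\le u\le1).
\end{equation}

\emph{Case II: $x=0$ and $\rho<1$.} Here we work with Laplace transforms and outer functions, as in Wiener--Hopf factorization. A Schwartz function $G$ on $\D$ can be written $G(v)=\int_0^\infty\Gamma(\lambda)J_0(\sqrt{\lambda v})d\lambda$, where $J_0$ is the Bessel function and $\Gamma^\sharp$ is a multiple of the Fourier transform of $G^\sharp$. Hence
\begin{equation}\label{eq:hankel}
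\Lap G(s)=\frac1s\int_0^\infty\Gamma(\lambda)e^{-\lambda/(4s)}d\lambda,\qquad\Re s>0 .
\end{equation}
For an even, continuous, compactly supported $h\ge0$, put
\[
\Phi_h(s)=\frac1\pi\int\frac{h(t)}{s-\ii t}dt .
\]
Its real part is nonnegative for $\Re s>0$, and tends to $\pm h(t)$ as $s\to\ii t$ from the right and from the left, respectively. The value of $N$ enters through the identity
\begin{equation}\label{eq:area}
\frac N4=\frac1\pi\int\big(\tfrac12\log n-\gamma|t|^\rho\big)_+dt .
\end{equation}

\subsubsection{Proof of Proposition \ref{prop:weights}}\label{pf:weights}

Call a sequence of real functions $w=w_n$ \emph{estimable} if there are $\eta>0$ and complex measures $\mu=\mu_n$ such that
\[
\sup_{0\le u\le1}\Big|w(u)-\int e^{\ii tu}\mu(dt)\Big|=O(n^{-\eta}),\qquad\int\frac{|\mu|(dt)}{|\fs(t)|}=O(n^{1/2-\eta}).
\]
In that case $\xi(z)=\Re\int e^{\ii tz}\fs(t)^{-1}\mu(dt)$ is $O(n^{1/2-\eta})$, and $\E\xi(u+\varepsilon)=w(u)+O(n^{-\eta})$ on $[0,1]$. Since $N$ is at most a power of $\log n$, it suffices to find an estimable $w$ with
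\begin{equation}\label{eq:goal}
\|\bar w-K\|_{(J)}\to0,\qquad\int v^i(\bar w-K)=o(N^{-J})\quad(0\le i\le J).
\end{equation}
For $\rho<\infty$, Assumption \ref{A1} gives $|\fs(t)|^{-1}\le n^{o(1)}e^{\gamma|t|^\rho}$, uniformly on $|t|^\rho\le C\log n$.

\medskip\noindent\textbf{Case I.} Let $K\in\mathcal S$, and define
\[
W(y)=N\sum_{i\in\Z}\sum_\pm K\big(k(\pm y-\varphi(x)+2\pi i)\big)\quad(x>0),\qquad
W(y)=N\sum_{i\in\Z}K\big(k^2(y+2\pi i)^2\big)\quad(x=0).
\]
If $x=0$, the function $K(y^2)$ is the restriction of $K^\sharp$ to a line, so its Fourier transform also has compact support in $(-1,1)$. By Poisson summation, $W$ is a cosine polynomial with coefficients $O(N)$. Its degree is at most $d=\lfloor(1-\eta)k\rfloor$, for some $\eta>0$ that depends on $K$.

Put $w_K=\omega\cdot(W\circ\varphi)$, where the window $\omega$ is chosen below. It will satisfy $|\omega|\le1$ on $\R$ and $\omega(x+v/N)\to1$ for each $v$. On $[0,1]$, all terms of the series but one are negligible:
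\[
w_K=\omega\,NK(NV)+O(N^{-\infty}).
\]
By \eqref{eq:V} and dominated convergence, $\|\bar w_K-K\|_{(J)}\to0$. We now check that $w_K$ is estimable.

If $\rho<1$, take $\omega=1$. Then $w_K$ is a trigonometric polynomial with frequencies at most $(1-\eta)T$. At these frequencies $|\fs|^{-1}\le n^{(1-\eta)^\rho/2+o(1)}$.

If $\rho=1$, take $\omega(u)=e^{-(u-x)^2}$. By \eqref{eq:strip}, $w_K$ is holomorphic on $\Sigma$, with modulus at most $n^{(1-\eta)/2+o(1)}e^{-(\Re u-x)^2}$. Shifting the contour gives $|w_K^\star(t)|\le n^{(1-\eta)/2+o(1)}e^{-\gamma|t|}$. The Fourier inversion formula, truncated at $|t|=\gamma^{-1}\log n$, provides $\mu$.

If $1<\rho<\infty$, let $T'=k^{1/\rho}$. If $\rho=\infty$, let $T'>0$ be a constant with $|\fs|\ge1/2$ on $[-T',T']$. In both cases $|\fs|^{-1}\le n^{o(1)}$ on $[-T',T']$. Put $L=(d+2)/T'$ and $\omega(u)=\sinc((u-x)/L)^{d+2}$, where $\sinc z=\sin z/z$. The function $W\circ\varphi$ is a combination of Chebyshev polynomials in $1-2u$ of degree at most $d$. So its modulus on $\R$ is at most $CNk\{4(1+|u-x|)\}^d$. For $L\ge1$ we have $(1+|z|)|\sinc(z/L)|\le2L$, and therefore
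\[
\|w_K\|_{\mathbb L^1(\R)}\le CNkL(8L)^d=n^{(1-\eta)/2+o(1)} .
\]
Since $w_K^\star$ is supported in $[-T',T']$, Fourier inversion provides $\mu$.

It remains to adjust the moments. Take a nonzero $\chi\in\mathcal S$ with $\chi\ge0$, and let $\chi_j(v)=v^j\chi(v)$, which also lies in $\mathcal S$. The matrix $(\int v^i\bar w_{\chi_j})_{0\le i,j\le J}$ converges to a positive definite Gram matrix. So there are $c_j\to0$ such that, for $w=w_K+\sum_jc_jw_{\chi_j}$, the moments of $\bar w$ and $K$ agree up to order $J$. This $w$ is estimable and satisfies \eqref{eq:goal}.

\medskip\noindent\textbf{Case II.} For $K\in\mathcal K$, the function $\Gamma$ in \eqref{eq:hankel} satisfies $\Gamma'\in C_c^\infty(0,\lambda_0)$ for some $\lambda_0<1$. Integration by parts, with $\int K=1$, gives
\[
\Lap K(s)=1+R\big(1/(4s)\big),\qquad R(z)=4\int\Gamma'(\lambda)e^{-\lambda z}d\lambda,\qquad R(0)=-1 .
\]
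The entire function $R$ and its derivatives decay faster than any power on $\Re z\ge0$. Everywhere, $|R(z)|\le C\max(1,e^{-\lambda_0\Re z})$.

As $\lambda_0<1$, we can choose $\eta>0$ and an even nonnegative $h_0\in C_c^\infty(-1,1)$ such that $\{h_0>0\}$ is an interval,
\[
\int h_0=\int(1-|t|^\rho)_+dt,\qquad\text{and}\qquad\lambda_0h_0(t)+|t|^\rho\le1-\eta\ \text{ on the support of }h_0 .
\]
Let $h(t)=\frac12h_0(t/T)\log n$. Then $\pi^{-1}\int h=N/4$ by \eqref{eq:area}. Define the real function
\[
w(u)=\frac1{2\pi\ii}\oint e^{su}R(\Phi_h(s))\,ds,
\]
where the contour surrounds $[-\ii T,\ii T]$. Collapsing the contour writes $w(u)=\int e^{\ii tu}\mu(dt)$. The measure $\mu$ is carried by the support of $h$ and has a density of modulus at most $Ce^{\lambda_0h}$. Thus $\int|\fs|^{-1}d|\mu|\le n^{(1-\eta)/2+o(1)}$, and $w$ is estimable.

By Cauchy's formula, $\tilde w(v)=N^{-1}w(v/N)$ has Laplace transform $1+R(\Phi_h(Ns))$ on $\Re s>0$. This function is bounded and $O(1/|s|)$, so it belongs to the Hardy space $H^2$. Let $\phi_n(t)$ be the boundary value of $\Phi_h(Ns)$ at $s=\ii t$, and put $\epsilon=T/N\asymp1/\log n$. Note that $\Phi_h(Ns)=\frac12\Phi_{h_0}(s/\epsilon)\log n$.

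The boundary value of $\Phi_{h_0}$ is smooth and has no zero. Indeed, its real part is positive on $\{h_0>0\}$, and elsewhere its imaginary part is the integral of a function of constant sign. Together with the expansion of $\Phi_{h_0}$ at infinity, this gives
\[
\Re\phi_n\ge0,\qquad|\phi_n(t)|\asymp(\epsilon+|t|)^{-1},\qquad|\phi_n^{(j)}(t)|\le C_j(\epsilon+|t|)^{-1-j}.
\]
Also $\phi_n(t)\to1/(4\ii t)$ for $t\ne0$, together with all derivatives.

By the decay of $R$, the function $1+R(\phi_n(t))$ and each of its derivatives are $O((1+|t|)^{-1})$, uniformly in $n$. So they converge in $\mathbb L^2$ to $\Lap K(\ii t)$ and its derivatives. By Plancherel's theorem and the Cauchy--Schwarz inequality, $\|\tilde w-K\|_{(j)}\to0$ on $\D$ for every $j$.

At $t=0$, the function $R(\phi_n)$ and all its derivatives are $O(N^{-\infty})$. So the moments of $\tilde w$ and $K$ differ by $O(N^{-\infty})$. Restricting $\tilde w$ to $[0,N]$ changes them by $O(N^{-\infty})$, because all the norms $\|\tilde w\|_{(j)}$ are bounded. This proves \eqref{eq:goal}. \qed

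\subsubsection{Proof of Theorem \ref{thm:oracle}}\label{pf:oracle}

By Hoeffding's inequality, $|\hat p_{j,i}-\E\hat p_{j,i}|\le N^{-J}$ for all $i$ and $j$, outside an event of probability at most $4J\exp(-N^{2J}/2)=O(N^{-\infty})$. We work outside this event. Fix $j$, and in this proof write $\beta,\Lambda$ for $\beta_j,\Lambda_j$. Take $n$ so large that $J\ge\ell+2$.

Let $P$ be the Taylor polynomial of $p_j$ of degree $\ell$ at $x$. Since $\int_0^1|p_j|\le1$, we have $\int_0^1|P|\le1+\Lambda$. So the coefficients of $P$ are bounded uniformly over $\mathcal P$. The function $v\mapsto\Lambda^{-1}N^\beta(p_j-P)(x+v/N)$ extends to an element of $\mathcal B_\beta$, by continuing its $\ell$th derivative as a constant. Proposition \ref{prop:weights} therefore gives
\begin{equation}\label{eq:each}
|\hat p_{j,i}-p_j(x)|\le\Lambda N^{-\beta}\{B_\beta(K_i)+1/J\}+CN^{-J}=\Lambda N^{-\beta}\{B_\beta(K_i)+o(1)\},
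\end{equation}
uniformly in $i\le J$. By density of the sequence, $\min_{i\le J}B_\beta(K_i)\to\A_\beta$.

If $\hat\beta_j>\beta$, then by \eqref{eq:betahat} all the $\hat p_{j,i}$ lie within $N^{-\beta}e^{-\sqrt{\log N}}$ of each other. The result follows from \eqref{eq:each} applied to the best $i$.

Suppose that $\hat\beta_j\le\beta$. As $B_\beta(K_i)\le(\log N)^{1/4}$, the left side of \eqref{eq:betahat} is at most $N^{-\beta}e^{\sqrt{\log N}}$ for large $n$. Hence $\hat\beta_j\ge\beta-2/\sqrt{\log N}$. Lemma \ref{lem:cont} shows that
\[
\max_{i\le J}|B_{\hat\beta_j}(K_i)-B_\beta(K_i)|\le C(\log N)^{-1/4}.
\]
Thus $B_\beta(K_{\hat\imath_j})\le\A_\beta+o(1)$, and \eqref{eq:each} concludes the proof. \qed

\subsubsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

The lower bounds rest on the following construction. It uses only that $H$ is a Hilbert space and that $F$ obeys the bounds of Assumption \ref{A2}. By Taylor's formula, these bounds make $F$ a smooth $H$-valued function.

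\begin{lem}\label{lem:pert}
Let Assumption \ref{A2} hold. Let $G$ be a real Schwartz function on $\D$ whose spectrum is disjoint from the closed unit ball. Then there are smooth real functions $g_n$ on $[0,1]$ such that
\begin{enumerate}
\item[(i)] $g_n(x+v/N)-G(v)$ and each of its derivatives in $v$ tend to zero, uniformly over $x+v/N\in[0,1]$;
\item[(ii)] $\|g_n*\fe\|_H=\|\int_0^1g_n(u)F(u)du\|_H=o(n^{-1/2})$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\chi$ be a smooth function with $\chi(x)=1$. It is compactly supported in $(0,1)$ if $x>0$, and in $(-1,1)$ if $x=0$. Choose $\eta>0$ such that the spectrum of $G$ avoids the closed ball of radius $1+2\eta$.

\medskip\noindent\textbf{Suppose that $\rho\ge1$.} By \eqref{eq:V}, $\tilde g_n=\chi\cdot G(NV)$ satisfies (i). Let $d=\lfloor(1+\eta)k\rfloor$ and $0\le l\le d$. The substitution $u=U(y)$ gives
\[
\int_0^1\tilde g_n\cos(l\varphi)\,du=\int_\R G_1\big(k(y-\varphi(x))\big)\psi(y)\cos(ly)\,dy .
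\]
If $x>0$, then $G_1=G$ and $\psi=\chi(U)U'\in C_c^\infty(0,\pi)$. If $x=0$, then $G_1(y)=|y|G(y^2)$ and $\psi(y)=\chi(U(y))U'(y)/(2ky)$, which lies in $C_c^\infty(-\pi,\pi)$.

In both cases $G_1^\star$ is bounded and vanishes on $[-1-2\eta,1+2\eta]$. For $x=0$, this holds because $G_1^\star(t)=\int G^\sharp(y)\cos(t|y|)dy$, and by the Paley--Wiener theorem the Fourier transform of $\cos(t|y|)$ is supported in the disc of radius $|t|$. By Parseval's identity, the integral above involves $\psi^\star$ only at frequencies of modulus at least $\eta k$. So it is $O(N^{-\infty})$, uniformly in $l\le d$.

The function $\sigma=\cos\varphi$ is smooth on $[0,1]$ and decreases from $1$ to $-1$. Let $\mathsf P_l$ be the Legendre polynomials, and set
\[
g_n=\tilde g_n+\sigma'\sum_{l=0}^d\big(l+\tfrac12\big)\Big(\int_0^1\tilde g_n\mathsf P_l(\sigma)\Big)\mathsf P_l(\sigma).
\]
Then $g_n$ is orthogonal on $[0,1]$ to all polynomials in $\sigma$ of degree at most $d$. Each $\mathsf P_l(\cos y)$ is a convex combination of the $\cos(jy)$ with $j\le l$. So the coefficients of the correction are $O(N^{-\infty})$. By Markov's inequality for polynomials, so are all its derivatives. Hence $g_n$ satisfies (i).

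By orthogonality, the norm in (ii) is at most $C$ times the uniform distance on $[0,1]$ from $F$ to the $H$-valued polynomials in $\sigma$ of degree at most $d$. If $\rho>1$, then $\sigma=1-2u$, and Taylor's formula bounds this distance by
\[
C^{d+2}((d+1)!)^{1/\rho-1}=n^{-(1+\eta)/2+o(1)} .
\]
If $\rho=1$, Assumption \ref{A2} shows that $F$ extends holomorphically to $\Sigma$. So $F\circ U$ is even, $2\pi$-periodic and holomorphic on $\{|\Im y|<\tau\}$. Truncating its cosine series leaves an error $O(e^{-d\tau'})$ for every $\tau'<\tau$. This is $o(n^{-1/2})$ for $\tau'$ close to $\tau$.

\medskip\noindent\textbf{Suppose that $\rho<1$.} Choose $\chi$ in a Gevrey class, with $\|\chi^{(j)}\|_\infty\le C^{j+1}(j!)^b$ for some $b\in(1,1/\rho)$. Put $M_r=(r!/(\gamma'\rho)^r)^{1/\rho}$. Since $\binom rjM_{r-j}\le C^j(j!)^{-1/\rho}M_r$, Leibniz's rule gives $\|(\chi F)^{(r)}\|_H\le CM_r$. Integrating by parts $r=\lfloor\gamma'\rho|t|^\rho\rfloor$ times, we obtain
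\begin{equation}\label{eq:decay}
\|(\chi F)^\star(t)\|_H\le C_{\gamma'}e^{-\gamma'|t|^\rho}\qquad\text{for every }\gamma'<\gamma .
\end{equation}

If $x>0$, take $g_n(u)=\chi(u)G(N(u-x))$. Then (i) is clear. By \eqref{eq:decay} and Parseval's identity, the norm in (ii) is $O(e^{-\gamma'(1+2\eta)^\rho T^\rho})$. This is $o(n^{-1/2})$ for $\gamma'$ close to $\gamma$.

If $x=0$, the function $\Gamma$ in \eqref{eq:hankel} vanishes on $[0,\lambda_0]$, where $\lambda_0=(1+\eta')^{1+1/\rho}$ for some $\eta'>0$. Put
\[
h(t)=\Big(\frac{1+\eta'}2\log n-\gamma|t|^\rho\Big)_+,\qquad O_n(s)=\exp\Big(\frac{\lambda_0}{4s}-\Phi_h(Ns)\Big).
\]
By \eqref{eq:area}, $\pi^{-1}\int h=\lambda_0N/4$, and the support of $h$ has length $o(N)$. So for each $\epsilon>0$, the function $O_n$ is eventually holomorphic on $\{\epsilon\le|s|\le\infty\}$ and tends to $1$ uniformly there. Its boundary values from the right satisfy $|O_n(\ii t)|=e^{-h(Nt)}\le1$.

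The function $e^{\lambda_0/(4s)}\Lap G(s)$ has the form \eqref{eq:hankel}, with $\Gamma(\lambda_0+\cdot)$ in place of $\Gamma$, so it lies in $H^2$. Also $|e^{-\Phi_h}|\le1$ on $\Re s>0$. By the Paley--Wiener theorem, $O_n\Lap G=\Lap G_n$ for a real $G_n\in\mathbb L^2(0,\infty)$.

For each $j$ we can write $s^j\Lap G=\Lap(G^{(j)})+\pi_j$, with a polynomial $\pi_j$. By dominated convergence, $(O_n-1)\Lap(G^{(j)})\to0$ in $\mathbb L^2(\ii\R)$. The same holds for $(O_n-1)\pi_j$ once its polynomial part at infinity is removed; that part tends to zero, and the remainder is $o(1)/|s|$ on $|s|\ge1$. Polynomials are transforms of distributions supported at $0$. Hence $(G_n-G)^{(j)}\to0$ in $\mathbb L^2(0,\infty)$ for every $j$, and so also uniformly.

Therefore $g_n(u)=\chi(u)G_n(Nu)$ satisfies (i). The Fourier transform of $G_n(N\cdot)\mathbf 1_{(0,\infty)}$ has modulus at most $Ce^{-h}$. By \eqref{eq:decay}, the norm in (ii) is at most $C\int e^{-h(t)-\gamma'|t|^\rho}dt$. As $h(t)+\gamma|t|^\rho\ge\frac{1+\eta'}2\log n$, this is $o(n^{-1/2})$ for $\gamma'$ close to $\gamma$.
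\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Part 1.} On the event of Theorem \ref{thm:oracle}, $|\hat p_2+\ii\hat p_1-p(x)|\le(\A_\beta+o(1))\Lambda N^{-\beta}$. Apply Lemma \ref{lem:angle} on this event, and $d_c\le2$ on its complement.

\emph{Part 2.} Take $G$ and $\cc$ from Lemma \ref{lem:smooth} and $g_n$ from Lemma \ref{lem:pert}. Put $\Lambda_\eta=\Lambda/(1+2\eta)$ and $q_n=\Lambda_\eta N^{-\beta}g_n$.

Suppose that $\beta$ is not exceptional. Then (i) and the bound $[g]_\beta\le2\|g^{(\ell)}\|_\infty+\|g^{(\ell+1)}\|_\infty$ give $[q_n]_\beta\le\Lambda$ for large $n$. So $P_{\pm q_n}\in\mathcal P$. By (ii) and Lemma \ref{lem:two}, $\chi^2(Q_{q_n},Q_{-q_n})=o(1/n)$, and the total variation between the product laws tends to zero. Thus
\[
\Risk^*\ge(1+o(1))\frac{\Lambda_\eta^2G(0)^2}{2\kappa^2}N^{-2\beta}.
\]
Letting $\eta\to0$ proves the first claim. If $\beta$ is exceptional, then $[G]_\beta\le2+\eta$. The same argument applies to $q_n/2$ and gives the factor $1/4$.

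For the adaptive lower bound, let $\beta$ be exceptional. Take $q_0(u)=-\cc\Lambda_\eta L^{-\beta}\cos(L(u-x)-\beta\pi/2)$, with $L$ large and fixed. Uniformly on $[0,1]$,
\[
\Lambda_\eta^{-1}(q_0+q_n)^{(\beta)}(u)=G^{(\beta)}(N(u-x))-\cc\cos(L(u-x))+o(1).
\]
The cosine is $1+o(1)$ when $|u-x|\le N^{-1/2}$, and the first term is $o(1)$ elsewhere. So the right side has modulus at most $1+\eta+o(1)$. Hence $P_{q_0}$ and $P_{q_0+q_n}$ lie in $\mathcal P$ for large $n$.

Under the fixed law $P_{q_0}$, the estimator $\tilde m$ is within $o(N^{-\beta})$ of $\vartheta+\arctan(q_0(x)/\kappa)$ with probability tending to one. By (ii) and Lemma \ref{lem:two}, the same is true under $P_{q_0+q_n}$. Its risk under the latter law is therefore at least
\[
\frac{1+o(1)}2\Big(\frac{\kappa\,q_n(x)}{\kappa^2+q_0(x)^2}\Big)^2 .
\]
Let $n\to\infty$, then $L\to\infty$, and then $\eta\to0$.

\emph{Part 3.} We have
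\begin{equation}\label{eq:sup}
\sup_t|t|^re^{-\gamma'|t|^\rho}\le\big(r!/(\gamma'\rho)^r\big)^{1/\rho}.
\end{equation}
By Plancherel's theorem, the bounds of Assumption \ref{A2} therefore hold with $\mathbb L^2(\R)$ in place of $H$. Apply Lemma \ref{lem:pert} in this space, with $n$ replaced by $n^L$ for an integer $L\ge2+2/\alpha$. The resulting bounded functions $g$ satisfy
\[
\|g*\fe\|_1\le Cn^{1/\alpha}\|g*\fe\|_2+C\,\mathbb P(|\varepsilon|>n^{2/\alpha})=o(1/n).
\]
Since $N_{n^L}\asymp N_n$, Lemma \ref{lem:two} with $q=cN^{-\beta}g$ gives $\Risk^*\ge c'N^{-2\beta}$.
\end{proof}

\begin{remark}\label{rem:two}
At an interior point with $\beta_1=\beta_2=2$, adaptation has a strictly positive cost. Repeat the proof of Proposition \ref{prop:dual} over the larger affine space $\{K\in\mathcal S:\int K=1,\ \int vK=0\}$. Now $\int gK=P(0)+\frac\cc2\int v^2K$ must be constant, which forces $\cc=0$. By the Bohr--Favard inequality, the infimum of $B_2(K)$ over this space is at most $\pi^2/8<\A_2$. Proposition \ref{prop:weights} and \eqref{eq:each} apply to such kernels. So a nonadaptive estimator has risk asymptotically smaller than $r_n$.
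\end{remark}

\subsubsection{Proof of Proposition \ref{prop:ex}}\label{pf:ex}

Only Assumption \ref{A2} needs a proof. A symmetric stable density of index $\rho<2$ satisfies $\fe(z)\asymp(1+|z|)^{-1-\rho}$. For these laws and for the last example, $\bar f(z)\ge c(1+z^2)^{-2}$. By Plancherel's theorem, locally uniformly in $u$,
\[
\|F^{(r)}(u)\|_H\le C\,\|(1-\partial_t^2)(t^r\fs(t))\|_2 .
\]
In the last example, $\fs$ is $C^2$ with compact support, so this is at most $C^{r+1}$.

For the stable laws and $r\ge2$, the function inside the norm is bounded by $Cr^2(|t|^{r-2}+|t|^{r+2})e^{-\gamma|t|^\rho}$, and \eqref{eq:sup} gives the claim. The case $r=0$ follows from $\fe(\cdot-u)\le C\bar f$. The case $r=1$ follows from the cases $r=0$ and $r=2$ by Taylor's formula.

For Gaussian noise, $\bar f(z)\ge c\fe(z)e^{-C|z|}$. Hence $\|F(u)\|_H\le Ce^{C|u|^2}$ for all complex $u$. Cauchy's formula on a circle of radius $\sqrt r$ gives $\|F^{(r)}(u)\|_H\le C^{r+1}\sqrt{r!}$ on compact sets. \qed

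\begin{thebibliography}{99}\small
\bibitem{BL} L. D. Brown and M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.} 24 (1996), 2524--2535.
\bibitem{BC} C. Butucea and F. Comte. Adaptive estimation of linear functionals in the convolution model and applications. \emph{Bernoulli} 15 (2009), 69--98.
\bibitem{BT} C. Butucea and A. B. Tsybakov. Sharp optimality in density deconvolution with dominating bias, I and II. \emph{Theory Probab. Appl.} 52 (2008). arXiv:math/0409471.
\bibitem{DFT} M. Di Marzio, S. Fensore and C. C. Taylor. Kernel regression for errors-in-variables problems in the circular domain. \emph{Stat. Methods Appl.} 32 (2023), 1217--1237.
\bibitem{Donoho} D. L. Donoho. Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22 (1994), 238--270.
\bibitem{Efromovich} S. Efromovich. Density estimation for the case of supersmooth measurement error. \emph{J. Amer. Statist. Assoc.} 92 (1997), 526--535.
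\bibitem{FT} J. Fan and Y. K. Truong. Nonparametric regression with errors in variables. \emph{Ann. Statist.} 21 (1993), 1900--1925.
\bibitem{GL} A. Goldenshluger and O. Lepski. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. \emph{Ann. Statist.} 39 (2011), 1608--1632.
\bibitem{Hormander} L. H\"ormander. A new proof and a generalization of an inequality of Bohr. \emph{Math. Scand.} 2 (1954), 33--45.
\bibitem{KT} J. Klemel\"a and A. B. Tsybakov. Sharp adaptive estimation of linear functionals. \emph{Ann. Statist.} 29 (2001), 1567--1600.
\bibitem{Lepski} O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35 (1990), 454--466.
\bibitem{Meister} A. Meister. Deconvolving compactly supported densities. \emph{Math. Methods Statist.} 16 (2007), 63--76.
\bibitem{NP} T. D. Nguyen and T. M. Pham Ngoc. Adaptive estimation for nonparametric circular regression with errors in variables. arXiv:2508.18581 (2025).
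\bibitem{PR} D. N. Politis and J. P. Romano. Multivariate density estimation with general flat-top kernels of infinite order. \emph{J. Multivariate Anal.} 68 (1999), 1--25.
\bibitem{Widom} H. Widom. Asymptotic behavior of the eigenvalues of certain integral equations. II. \emph{Arch. Rational Mech. Anal.} 17 (1964), 215--229.
\bibitem{WH} N. Woolsey and X. Huang. Nonparametric regression for a circular response with error-in-covariate. \emph{Electron. J. Stat.} 19 (2025), 4575--4636.
\bibitem{WY} Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48 (2020), 1981--2007.
\end{thebibliography}

\end{document}
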